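# THE CAPACITY REGION OF A SHARED VERIFIER UNDER HARD EXPOSURE DEADLINES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cloud–edge speculative decoding, $N$ drafting nodes share $K$ verification channels. A recent scheduler, SDPS, gives each block a deadline that starts when the block reaches the head of its node's queue. Such a deadline places no limit on the time spent behind the head, and it never forces a channel to idle. We ask whether it can nevertheless reduce the traffic that the verifier sustains, and we determine the reduction exactly. For a deadline of $D\ge N/K$ rounds, pad the upload rates with zeros to $KD$ entries. The rates are sustainable under every upload pattern if and only if, for each $s\le K$, the $s$ largest and the $s(D-1)$ smallest sum to at most $s$. For $K\ge2$, this region equals the deadline-free one exactly when $D\ge N-K+1$. Otherwise it is nonconvex, and the loss can approach one half. A single online policy attains the whole region without knowing the rates and without missing a deadline. Its backlog is bounded whenever burstiness is bounded, even on the boundary. By contrast, SDPS can be unstable at 80% load in systems where the deadline costs no capacity.

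## 1 INTRODUCTION

Speculative decoding lets a small model draft tokens that a large model then checks (Leviathan et al., 2023). When many edge drafters share one verifier, their blocks queue for its channels. Anonymous (2027) model this with one FIFO queue per node. Only the head of a queue is *exposed* to the scheduler, and a block's latency is measured from its exposure. Their scheduler, SDPS, serves nearly late heads first and ranks the others by backlog, waiting time and estimated yield.

That analysis leaves the admissible traffic undetermined. Its backlog bound assumes a drift inequality along the scheduler's own trajectory, which its authors point out is not a capacity region. Its zero-violation guarantee assumes that at most $K$ heads are ever critical together. Neither assumption is stated in terms of upload rates.

We therefore ask: **which upload rates can a shared verifier sustain if no exposed head may be late?** With one channel, the deadline costs no capacity once it is feasible, since round robin over nonempty queues meets it and never idles. With several channels, a busy node can still use only one at a time. A burst at the quiet nodes can displace it, and it cannot catch up on the channels that they later leave empty.

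Three difficulties arise. First, *the obligations depend on the schedule*, because serving a block early starts its successor's clock early. Second, *reservations are hard to move*: when $N=KD$ and every queue is nonempty, the schedule is forced to be periodic. Third, *the right reservations depend on the unknown rates*, as well as on the current queue lengths.

We address these with **C**alendar **E**xchange **S**cheduling (CES). It keeps a reservation for every node and uses vacant channels to swap reservations. The contributions are as follows.

- **Exact capacity region.** We give the region in closed form. The converse holds even for schedules that know all future uploads (Theorem 1).
- **An optimal online policy.** CES has no tuning parameter, misses no deadline, and attains the entire region (Theorem 2).
- **The price of the deadline.** We find the exact fraction of capacity that survives and the deadline at which the loss disappears (Corollary 1). Outside the region, the best violation rate under a backlog limit $B$ can be of exact order $1/B$ (Theorem 3).
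- **Separation from SDPS.** For every choice of its weights, SDPS is unstable on some traffic at 80% load that CES serves with bounded backlog (Proposition 1).

## 2 RELATED WORK

**Speculative decoding and shared verification.** WISP batches verification requests subject to latency targets (Li et al., 2026). The one-head-per-node model and the exposure deadline come from Anonymous (2027). We study their open-arrival regime with rounds of equal length. In that setting we replace both trajectory assumptions by a necessary and sufficient condition on the rates.

**Throughput with regular service.** Without deadlines, MaxWeight attains the interior of the convex hull of the feasible service vectors (Tassiulas & Ephremides, 1992). Li, Li & Eryilmaz (2014) keep this region while controlling the second moment of inter-service times, which gives no hard deadline.

The closest capacity result is that of Zheng et al. (2016). They require link $n$ to be scheduled once in every frame of $D_n$ slots, whether or not it has work. For a single unit-rate channel they obtain the convex region $\sum_n\max\{\lambda_n,1/D_n\}<1$, whose loss comes from slots given to empty queues. Our deadlines are common to all nodes and bind only nonempty queues, and our loss appears only with several channels.

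Pinwheel scheduling (Holte et al., 1989) imposes unconditional service gaps, and Jones & Modiano (2024) use regular schedules to obtain delay guarantees. Borst et al. (2008) find nonconvex stability regions for prescribed state-dependent service rates. Here nonconvexity remains after optimizing over all schedules. We know of no earlier characterization of this region.

**Techniques.** The displacement of a heavy task by many light ones resembles the effect of Dhall & Liu (1978). Their effect is a defect of particular priority rules, whereas the loss in Theorem 1 is unavoidable. Our burstiness measure is a two-sided form of that of Cruz (1991). Lemma 3 adapts the quadratic invariants of Kuszmaul & Westover (2020) for the variable-processor cup game. The exchange step is in the spirit of equitable recoloring (de Werra, 1971), and Theorem 3 uses the wrap-around rule of McNaughton (1959).

## 3 SYSTEM MODEL AND PROBLEM FORMULATION

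**Queues and dispatch.** Rounds $t=1,2,\dots$ have unit length. Node $n$ holds $Q_n(t)$ blocks at the start of round $t$ and is *ready* if $Q_n(t)>0$. The scheduler admits at most $K$ ready nodes, and each completes one block. Let $S_n(t)\in\{0,1\}$ indicate admission, and let $A_n(t)$ count the uploads at the end of the round. Then
$$Q_n(t+1)=Q_n(t)-S_n(t)+A_n(t),\qquad Q_n(1)=0.$$
We write $\|Q(t)\|=\max_nQ_n(t)$.

**Exposure deadlines.** A block that becomes the head at the start of round $t$ is *late* unless it is admitted in one of the rounds $t,\dots,t+D-1$. A schedule is *safe* if no block is late. Equivalently, no node stays ready and unadmitted for $D$ consecutive rounds.

If all nodes upload together, safety requires $N\le KD$. If $N\le K$, there is no contention. We therefore assume $K<N\le KD$. We add nodes that never upload until there are $M=KD$ in total, and we put $\delta=1/D$.

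**Rates and burstiness.** For an interval $I$ of rounds, let $A_n(I)=\sum_{t\in I}A_n(t)$ and $C_n(t)=A_n([1,t])$. A set in place of a node index denotes a sum over that set. An upload sequence has *rates* $\lambda$ if $C_n(t)/t\to\lambda_n$ for all $n$. Its *burstiness* up to round $t$ is
$$\sigma(t)=\max\Big\{1,\ \max_{n,\ I\subseteq[1,t]}\big|A_n(I)-\lambda_n|I|\big|\Big\}.$$
Every sequence with rates $\lambda$ has $\sigma(t)=o(t)$.

**Definition 1 (Supportable rates).** A vector $\lambda\ge0$ is *supportable* if every upload sequence with rates $\lambda$ has a safe schedule with $\|Q(t)\|=o(t)$. The schedule may depend on the whole sequence.

Without the safety requirement, the supportable vectors form the classical region
$$\Lambda_\infty=\Big\{\lambda\ge0:\ \max_n\lambda_n\le1,\ \sum_n\lambda_n\le K\Big\}.$$

## 4 CES ALGORITHM

**Overview and design rationale.** One reservation every $D$ rounds suffices for a node with rate at most $\delta$. A busier node must borrow unused reservations. It can use at most $D-1$ of them per $D$ rounds, and only if they fall in different rounds. CES therefore groups the $s$ longest busy queues with the $s(D-1)$ quietest nodes and spreads this group's reservations evenly in time. It does so for every $s$ at once.

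**Calendar and ranking.** The *calendar* partitions the $M$ nodes into $D$ columns of $K$ nodes each. Column $c$ is *due* in the rounds $t\equiv c\pmod D$.

The *ranking* $\prec$ is a total order on the nodes and one marker $0$. The marker has $C_0(t)=\delta t$ and $\lambda_0=\delta$. Nodes before the marker are *light*, and nodes after it are *heavy*. For a set $P$ of heavy nodes, define
$$T(P)=P\cup\{\text{the first }|P|(D-1)\text{ light nodes, or all of them if there are fewer}\}.$$

In each round, list the heavy nodes as $v_1,\dots,v_h$ by decreasing queue length, with ties broken by index. Put $P_s=\{v_1,\dots,v_s\}$ and $T_s=T(P_s)$. Let $T_0=\emptyset$, and let $T_{h+1}$ contain all nodes. These sets are nested, and $|T_s|\le sD$ for $s\le h$. Let $x_s(c)$ be the current number of members of $T_s$ in column $c$.

**Exchange at level $s$.** Suppose the due column $c$ has $x_s(c)>s$. Since $|T_s|\le sD$, some column $c'$ has $x_s(c')<s$. Put $\Delta_\ell=x_\ell(c)-x_\ell(c')$, so that $\Delta_s\ge2$ and $\Delta_0=\Delta_{h+1}=0$. Let $[i,j]$ be the maximal interval of levels containing $s$ on which $\Delta_\ell\ge2$.

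Since $\Delta_i>\Delta_{i-1}$, column $c$ contains a node $u\in T_i\setminus T_{i-1}$. Since $\Delta_{j+1}<\Delta_j$, column $c'$ contains a node $u'\in T_{j+1}\setminus T_j$. The exchange admits $u'$ and swaps the columns of $u$ and $u'$.

Throughout, an instruction to admit an empty or already admitted node does nothing and uses no channel.

> **Algorithm 1: CES**
>
> Start with any calendar, any ranking, and tolerance $\theta=0$. In round $t$, with due column $c$:
>
> 1. Admit every node of column $c$.
> 2. For $s=1,\dots,h$:
>    - if a channel is free, admit $v_s$;
>    - if a channel is still free and $x_s(c)>s$, perform one exchange at level $s$.
> 3. Give the remaining channels to ready nodes by any rule, for example the SDPS score.
> 4. After the uploads, if $t\in\{1,2,4,\dots\}$ and $C_i(t)>C_j(t)+\theta$ for some $i\prec j$, re-sort the ranking by increasing $C(t)$ and increase $\theta$ by one.

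## 5 THEORETICAL ANALYSIS

**The capacity region.** Among the $M$ padded rates, let $\overline\lambda_s$ be the sum of the $s$ largest and $\underline\lambda_s$ the sum of the $s(D-1)$ smallest. Define
$$\Lambda_D=\big\{\lambda\ge0:\ \overline\lambda_s+\underline\lambda_s\le s\ \text{ for }s=1,\dots,K\big\}.\tag{1}$$
The constraints for $s=1$ and $s=K$ show that $\Lambda_D\subseteq\Lambda_\infty$.

**Theorem 1 (Exact capacity).** *A vector $\lambda$ is supportable if and only if $\lambda\in\Lambda_D$. For each $\lambda\in\Lambda_\infty\setminus\Lambda_D$, there is an upload sequence with rates $\lambda$ on which every safe schedule has linearly growing backlog. This sequence has bounded burstiness and at most one upload per node per round.*

To read (1), give the $s$ busiest nodes $s$ channels. The other channels can keep at most $(K-s)D$ nodes on time. During a common burst, the work of the remaining $s(D-1)$ nodes comes out of the first $s$ channels. At best, those nodes are the quietest ones.

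**Theorem 2 (Safety and backlog of CES).** *CES is safe on every upload sequence. If the sequence has rates $\lambda\in\Lambda_D$, the following hold.*

*(a) For every horizon $H$,*
$$\max_{t\le H+1}\|Q(t)\|\le72M^2\sum_{k=0}^{\lceil\log_2H\rceil}\big(\sigma(2^k)+k+K^2\big)=o(H).\tag{2}$$

*(b) If $\sigma(t)\le\sigma$ for all $t$, then $\sup_t\|Q(t)\|=O\big(M^2(\sigma+M^2)^2\big)$, with an absolute constant.*

*(c) Suppose the upload vectors are bounded and i.i.d. over rounds, with arbitrary dependence across nodes. If $\lambda\in(1-\epsilon)\Lambda_D$ for some $\epsilon\in(0,1)$ and no $\lambda_n$ equals $\delta$, then $\|Q(t)\|$ has an exponential tail uniformly in $t$. In particular, $\sup_t\mathbb E\|Q(t)\|<\infty$.*

The bound in (b) does not deteriorate as $\lambda$ approaches or reaches the boundary.

**The price of the deadline.** Let $\rho=\max\{r:r\Lambda_\infty\subseteq\Lambda_D\}$ be the fraction of classical capacity that survives in every direction.

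**Corollary 1 (Threshold and worst-case loss).** *With $m_s=\big(N-s-(K-s)D\big)^+$,*
$$\frac1\rho=1+\max_{1\le s\le K}\frac{(K-s)\,m_s}{s\,(N-s)}.\tag{3}$$
*For $K\ge2$, we have $\Lambda_D=\Lambda_\infty$ if and only if $D\ge N-K+1$. Otherwise $\Lambda_D$ is nonconvex. In all cases $\rho>1/2$. For $N=KD$, we have $\rho=(KD-1)/(2KD-K-D)$, which tends to $1/2$ as $K,D\to\infty$.*

Thus the deadline becomes feasible at $\lceil N/K\rceil$ rounds but stops costing capacity only at $N-K+1$ rounds. The second threshold is sharp even for independent Bernoulli uploads (Remark 1).

**Allowing violations.** The *violation rate* of a schedule is the upper limit of the number of late blocks per round.

**Theorem 3 (Backlog against violations).** *Let $\lambda\in(1-\epsilon)\Lambda_\infty$ with $\epsilon\in(0,1)$.*

*(a) If $\sigma(t)\le\sigma$ for all $t$ and $\lfloor B/2\rfloor\ge N\sigma/\epsilon$, an online schedule keeps $\|Q(t)\|\le B$ with violation rate at most $2N/\lfloor B/2\rfloor$.*

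*(b) If $\lambda\notin\Lambda_D$, there is $c_0>0$ with the following property. On the sequence of Theorem 1, for every $B\ge1$, every schedule that keeps $\|Q(t)\|\le B$ has violation rate at least $c_0/B$.*

Any positive violation allowance therefore restores the interior of the classical region, at the cost of backlog inversely proportional to the allowance. Proofs appear in Appendices A–C.

## 6 ANALYTICAL EVALUATION

**The six-node system.** The testbed of Anonymous (2027) has $N=6$ and $K=2$. Its deadline covers three of its calibrated worst-case cycles, or four of its mean verification times. That testbed is closed-loop. Table 1 shows what the same dimensions imply under open arrivals.

*Table 1: Capacity for $N=6$, $K=2$ and $\lambda_1\ge\dots\ge\lambda_6$.*

| $D$ | Constraint in addition to $\sum_n\lambda_n\le2$ | $\rho$ |
|---|---|---|
| 3 | $\lambda_1+\lambda_5+\lambda_6\le1$ | $5/7$ |
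| 4 | $\lambda_1+\lambda_6\le1$ | $5/6$ |
| $\ge5$ | $\lambda_1\le1$ | $1$ |

**Comparison with SDPS.** With unit cycles, SDPS calls a head critical once it has waited $D-2$ rounds. It serves critical heads first, oldest first. It ranks the other heads by
$$\alpha_QQ_n/Q_{\rm ref}+\alpha_W\,(\text{wait})/D+Vw_n,$$
where the weights are positive and $w_n\in[0,1]$ is a yield index.

**Proposition 1 (Instability below capacity).** *Let $K=2$, let $D\ge3$ be odd, and let $N=D+1$, so that $\Lambda_D=\Lambda_\infty$. For any SDPS weights, there is a periodic upload sequence with rates in $\frac45\Lambda_D$ on which SDPS has linearly growing backlog, whatever yields it observes.*

By Theorem 2(b), CES is safe and has bounded backlog on the same sequence.

## 7 CONCLUSION

Hard exposure deadlines reduce the capacity of a shared verifier to the region (1), and CES attains that region online. The region is the guarantee available from rates alone, so particular smooth upload processes may be sustainable outside it. We have not treated node-dependent deadlines or closed-loop uploads. For random uploads in which some rate equals $1/D$ exactly, we prove sublinear backlog but not a bounded mean.

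# APPENDIX

## A DETAILED PROOF OF THEOREM 2

**Roadmap.** Step 1 proves safety. Step 2 shows that a set $T_s$ receives the full value of its reservations while it stays unchanged. Step 3 turns this into a backlog bound for a fixed ranking. Step 4 bounds the error of the ranking. Steps 5 and 6 assemble the pathwise and stochastic statements.

### A.1 Step 1: Safety

**Lemma 1.** *CES is safe. Moreover, for every $n$ and $t$,*
$$Q_n(t)\le1+\max_{1\le t'\le t}\big\{A_n([t',t-1])-\delta(t-t')\big\}.\tag{A.1}$$

*Proof.* After line 1, every member of the due column is empty or admitted. Exchanges preserve this, since $u'$ is admitted as it enters. So a node changes column only in a round in which it is empty or admitted. A node that stayed ready and unadmitted for $D$ rounds would keep its column. That column would come due, and line 1 would admit the node, a contradiction.

For (A.1), suppose $Q_n(t)>0$, and let $t'<t$ be the last time with $Q_n(t')=0$. The node is ready in rounds $t'+1,\dots,t-1$. By safety it is admitted at least $\lfloor(t-t'-1)/D\rfloor\ge\delta(t-t')-1$ times in those rounds. ∎

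### A.2 Step 2: Service at Every Level

**Lemma 2.** *Fix $s$. Suppose that throughout an interval $I$ the set $T_s$ equals a fixed set $T$, and every node of $P_s$ is ready. Then $T$ receives at least $\delta|T||I|-2K^2M$ admissions in $I$. The sets at other levels may change during $I$.*

*Proof.* Say that an exchange *touches* $T$ if exactly one of its two nodes lies in $T$.

*(i) Few exchanges touch $T$.* An exchange with level interval $[i,j]$ touches $T$ exactly when $i\le s\le j$. It then moves a member of $T$ from the due column to a column that held at least two fewer members of $T$. This decreases $\Phi=\sum_cx_s(c)^2$ by at least $2$. Other exchanges leave all the counts $x_s(\cdot)$ unchanged. Since $0\le\Phi\le KM$, at most $KM/2$ rounds of $I$ contain an exchange that touches $T$.

*(ii) The other rounds lose nothing.* Let $X_t$ be the value of $x_s$ at the due column at the start of round $t$. Consider a round in which no exchange touches $T$. An exchange at a level $\ell\le s$ has $u\in T_\ell\subseteq T$, and hence also $u'\in T$. So every channel assigned in iterations $1,\dots,s$ of line 2 goes to $T$.

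If no channel is free after iteration $s$, the only admissions outside $T$ come from line 1. There are at most $K-X_t$ of these, so $T$ receives at least $X_t$ admissions.

If a channel is free after iteration $s$, then all $s$ nodes of $P_s$ have been admitted. No exchange took place at level $s$, because it would have touched $T$. Hence $X_t\le s$, and again $T$ receives at least $X_t$ admissions.

*(iii) Summing $X_t$.* By (i), the count $x_s(c)$ can decrease only while $c$ is due. In any $D$ consecutive rounds of $I$, each column is due once. Its count when it comes due is therefore at least its count at the start of those $D$ rounds. So the $D$ values of $X_t$ sum to at least $|T|$, and
$$\sum_{t\in I}X_t\ge|T|\,\lfloor|I|/D\rfloor\ge\delta|T||I|-M.$$
Discarding the rounds counted in (i) loses at most $K\cdot KM/2$. Finally, $M+K^2M/2\le2K^2M$. ∎

### A.3 Step 3: Backlog Under a Fixed Ranking

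**Lemma 3.** *Let the ranking be fixed during rounds $J=[a,b]$. Let $\eta\ge1$ and $\kappa\in[0,1]$. Assume that:*

1. *every light queue is at most $\eta$ at times $a,\dots,b+1$, and $A_n(t)\le\eta$ for all $n$ and $t\in J$;*
2. *for every nonempty set $P$ of heavy nodes and every interval $I\subseteq J$,*
$$A_{T(P)}(I)\le\big(\delta|T(P)|-\kappa|P|\big)|I|+M\eta.$$

*Put $q(t)=\big(\|Q(a)\|-\kappa(t-a)\big)^+$. Then for $a\le t\le b+1$,*
$$\|Q(t)\|\le q(t)+12M^2(\eta+K^2).$$

*Proof.* Let $g=2M(\eta+K^2)$. For $0\le s\le h$, let $f_s(t)$ be the sum of the $s$ longest heavy queues, minus $sq(t)$. We use two growth bounds.

First, in one round $f_s$ increases by at most $s(\eta+\kappa)\le g$.

Second, suppose that $P_s=P$ at times $t_1,\dots,t_2$, and that all of $P$ is ready in rounds $t_1,\dots,t_2-1$. Put $T=T(P)$. Lemma 2 and assumption 2 give
$$Q_P(t_2)\le Q_T(t_2)\le Q_T(t_1)-\kappa s(t_2-t_1)+M\eta+2K^2M.$$
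The nodes of $T\setminus P$ are light, so $Q_T(t_1)\le Q_P(t_1)+M\eta$. Also, $q$ falls by at most $\kappa$ per round. Therefore
$$f_s(t_2)\le f_s(t_1)+g.\tag{A.2}$$

Now define $z_s=6g\sum_{i=1}^s(h+1-i)$. We claim that $f_s(t)\le z_s$ for all $s$ and all $t\in[a,b+1]$.

Suppose not. Let $t^*$ be the first time at which the claim fails, and let $s\ge1$ be a level at which it fails. Since $f_s(a)\le0$, there is a last time $t_0<t^*$ with $f_s(t_0)\le z_s-2g$. For $t_0<t<t^*$, the $s$-th longest heavy queue has length
$$q(t)+f_s(t)-f_{s-1}(t)>q(t)+6g(h+1-s)-2g>0.$$
If $s<h$, the next longest has length
$$q(t)+f_{s+1}(t)-f_s(t)<q(t)+6g(h-s)+2g.$$
The gap between them exceeds $2g$. In one round a queue falls by at most $1$ and rises by at most $\eta\le g$, so $P_s$ is the same at times $t$ and $t+1$. This also holds trivially if $s=h$.

Thus (A.2) applies from $t_0+1$ to $t^*$, and
$$f_s(t^*)\le f_s(t_0+1)+g\le f_s(t_0)+2g\le z_s,$$
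a contradiction.

Taking $s=1$ bounds every heavy queue by $q(t)+6Mg$. Light queues are at most $\eta\le6Mg$. ∎

### A.4 Step 4: Accuracy of the Ranking

**Lemma 4.** *Let $\lambda\in(1-\epsilon)\Lambda_D$ with $0\le\epsilon<1$. Consider the ranking and tolerance $\theta$ in force in round $b$, and put $\xi=(2\theta+4\sigma(b))/b$. Every light node has $\lambda_n\le\delta+\xi$. Every nonempty set $P$ of heavy nodes satisfies*
$$\lambda_{T(P)}\le\delta|T(P)|-\epsilon+M\xi.$$

*Proof.* We first show that $i\prec j$ implies $\lambda_i\le\lambda_j+\xi$. For $b=1$ this holds because all rates lie in $[0,1]$. Otherwise, let $b'\ge b/2$ be the largest power of two below $b$. After line 4 of round $b'$, we have $C_i(b')\le C_j(b')+\theta$. Hence $(\lambda_i-\lambda_j)b'\le\theta+2\sigma(b)$, as required.

Comparing with the marker, light rates are at most $\delta+\xi$ and heavy rates are at least $\delta-\xi$. Write $T=T(P)$ and $s=|P|$.

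If $T$ contains all light nodes, its complement is heavy. Since $\delta M=K$,
$$\lambda_T\le(1-\epsilon)K-(\delta-\xi)(M-|T|)\le\delta|T|-\epsilon+M\xi.$$

Otherwise $|T|=sD$, so $s\le K$. Compare $T\setminus P$, an initial part of the ranking, with a set of $s(D-1)$ nodes of smallest rate. Pair the nodes that belong only to the first set with those that belong only to the second. In each pair the first node precedes the second, so $\lambda_{T\setminus P}\le\underline\lambda_s+M\xi$. Also $\lambda_P\le\overline\lambda_s$. By (1),
$$\lambda_T\le(1-\epsilon)s+M\xi\le\delta|T|-\epsilon+M\xi.\qquad∎$$

### A.5 Step 5: Parts (a) and (b)

Split $[1,H]$ at the re-sorts into *segments*. For a segment that ends in round $b$ and has tolerance $\theta$, set
$$\eta=1+\sigma(b)+\xi b=1+2\theta+5\sigma(b).$$
By (A.1) and Lemma 4 with $\epsilon=0$, light queues are at most $\eta$ up to time $b+1$. Single-round uploads are at most $1+\sigma(b)\le\eta$. For $I\subseteq[1,b]$, Lemma 4 also gives
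$$A_{T(P)}(I)\le\delta|T(P)||I|+M\xi b+M\sigma(b)\le\delta|T(P)||I|+M\eta.$$
So Lemma 3 applies with $\kappa=0$. Within the segment, $\|Q\|$ exceeds its initial value by at most
$$72M^2\big(\sigma(b)+\theta+K^2\big).\tag{A.3}$$

*Part (a).* Every segment but the last ends at a distinct power $2^k<H$. Assign $k=\lceil\log_2H\rceil$ to the last. A segment with index $k$ has $\theta\le k$ and $b\le2^k$. Summing (A.3) gives (2), and the sum is $o(H)$ because $\sigma(t)=o(t)$.

*Part (b).* Suppose a pair $i\prec j$ triggers a re-sort at time $t$ while $\theta\ge4\sigma$. Then $(\lambda_i-\lambda_j)t>2\sigma$, so $C_i(t')>C_j(t')$ for all $t'\ge t$. Every later ranking has $j\prec i$, and this pair never triggers again. The number of re-sorts is therefore at most
$$R=\lceil4\sigma\rceil+M(M+1)/2.$$
By (A.3), $\|Q(t)\|\le72M^2(R+1)(\sigma+R+K^2)$ for all $t$. ∎

### A.6 Step 6: Part (c)

Let uploads be at most $A_{\max}\ge1$, and put $\kappa=\epsilon/(2M)$. Choose $\gamma>0$ with $9\gamma<\min_n|\lambda_n-\delta|$ and $9\gamma\le\kappa$. We impose one more smallness condition below. Fix $t$ and an integer $x$ with $x_0\le x\le t/2$, where $x_0$ is a sufficiently large constant depending on $\gamma$ and $M$.

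*The good event.* Let $\mathcal E$ be the event that both of the following hold:

- $\sigma(b)\le\gamma\sqrt{bt}$ for all $b\le2t$;
- $|A_n(I)-\lambda_n|I||\le\gamma w$ for all $n$, all $w\in[x,t-1]$ and all intervals $I\subseteq[t-w,t-1]$.

The inequality of Hoeffding (1963) gives
$$\Pr\big[|A_n(I)-\lambda_n|I||>y\big]\le2\exp\big(-2y^2/(|I|A_{\max}^2)\big).$$
A union bound yields $\Pr[\mathcal E^c]\le c_1e^{-c_2x}$, with $c_1,c_2>0$ independent of $t$ and $x$. We now work on $\mathcal E$.

*A starting bound.* By (2), $\|Q(t')\|\le c_3\gamma t$ for all $t'\le t$, where $c_3$ depends only on $M$.

*Drift on recent intervals.* Every ranking in force during $[t/2,t-1]$ has $\xi\le9\gamma$, since $\theta\le1+\log_2t$. By Lemma 4 and the choice of $\gamma$, its light nodes have $\lambda_n<\delta-9\gamma$, and
$$\lambda_{T(P)}\le\delta|T(P)|-\epsilon/2\le\delta|T(P)|-\kappa|P|.$$

Take $x\le w\le t/2$, a light node $n$, and a time $t'\in[t-w,t]$. An interval $I$ ending at $t'-1$ lies within the last $\min\{w+|I|,t-1\}$ rounds before $t$. Hence
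$$A_n(I)-\delta|I|\le\gamma(w+|I|)-9\gamma|I|\le\gamma w.$$
By (A.1), $Q_n(t')\le1+\gamma w\le2\gamma w$. So Lemma 3 applies, with $\eta=2\gamma w$ and drift $\kappa$, to every part of $[t-w,t-1]$ that has a fixed ranking. There are at most two such parts.

Applying this with $2w$ in place of $w$ gives, for $x\le w\le t/4$,
$$\|Q(t-w)\|\le\big(\|Q(t-2w)\|-\kappa w\big)^++c_4\gamma w,\tag{A.4}$$
where $c_4$ depends only on $M$.

*Iteration.* Require also that $\gamma\max\{4c_3,c_4\}\le\kappa/2$. Let $w$ be the largest number of the form $2^jx$ that is at most $t/2$. Then $w>t/4$, and the starting bound gives $\|Q(t-w)\|\le\kappa w/2$. By (A.4), this inequality persists as $w$ is halved, down to $w=x$. Hence
$$\|Q(t)\|\le\kappa x/2+A_{\max}x\le2A_{\max}x.$$
For $x>t/2$, the same final bound holds deterministically. Thus $\Pr[\|Q(t)\|>2A_{\max}x]\le c_1e^{-c_2x}$ for all $t$ and all $x\ge x_0$. ∎

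## B PROOFS OF THEOREMS 1 AND 3

Theorem 2(a) shows that every $\lambda\in\Lambda_D$ is supportable. A vector outside $\Lambda_\infty$ overloads either one node or the verifier. It remains to treat $\lambda\in\Lambda_\infty\setminus\Lambda_D$.

**Setup.** Sort the nodes by decreasing rate, and fix $s$ with
$$\zeta=\overline\lambda_s+\underline\lambda_s-s>0.$$
Call the first $s$ nodes *top*, the next $(K-s)D$ *middle*, and the last $s(D-1)$ *bottom*.

The total rate is at most $K$, so $s<K$ and the middle rates sum to less than $K-s$. Some middle rate is therefore below $\delta$, and so is every bottom rate. Also $\overline\lambda_s\le s$ forces $\underline\lambda_s>0$, so every middle rate is positive.

Choose an integer $L\ge4M/\zeta$ such that $L\lambda_n\ge1$ whenever $\lambda_n>0$. In the $k$-th period of $L$ rounds, node $n$ uploads
$$a_n=\lfloor kL\lambda_n\rfloor-\lfloor(k-1)L\lambda_n\rfloor$$
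blocks, one in each of the first $a_n$ rounds. Here $L\lambda_n-1<a_n\le L$. This sequence has rates $\lambda$ and bounded burstiness.

The $k$-th *window* is the $k$-th period shifted one round later. Given any schedule, call a window *clean* if no node stays ready and unadmitted for $D$ consecutive rounds inside it.

**Lemma 5.** *In a clean window, the top nodes receive at most $(s-\underline\lambda_s)L+2M$ admissions.*

*Proof.* Let $y_n(\tau)$ count the admissions of node $n$ in the first $\tau$ rounds of the window. Call $n$ *unfinished at $\tau$* if $y_n(\tau)<a_n$.

An unfinished node was ready in each round $j\le\tau$. Indeed, at least $\min\{j,a_n\}$ of this period's blocks had arrived by then, and the node had had fewer admissions in the window. Cleanness therefore gives $y_n(\tau)\ge\lfloor\tau/D\rfloor$ for every node unfinished at $\tau$.

Let $U$ be the set of nodes that are not top. Let $\tau\in\{0,\dots,L\}$ be the largest index at which at least $(K-s)D$ nodes of $U$ are unfinished. It exists because the middle nodes are unfinished at $0$.

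Choose a set $G\subseteq U$ of exactly $(K-s)D$ nodes unfinished at $\tau$. If $\tau<L$, choose it to include every node of $U$ that is unfinished at $\tau+1$. Put $\tau'=\min\{\tau+1,L\}$. Then
$$y_G(\tau')\ge(K-s)D\lfloor\tau/D\rfloor\ge(K-s)\tau'-M.$$

Now take $n\in U\setminus G$. If $\tau<L$, then $y_n(\tau')\ge a_n$. If $\tau=L$, then $y_n(\tau')\ge\min\{a_n,\lfloor L/D\rfloor\}$. In both cases,
$$y_n(\tau')\ge L\min\{\lambda_n,\delta\}-1.$$
There are $s(D-1)$ such nodes, and the $s(D-1)$ smallest rates are all below $\delta$. Hence $y_{U\setminus G}(\tau')\ge L\underline\lambda_s-M$.

At most $K\tau'$ admissions occur in the first $\tau'$ rounds, so the top nodes receive at most $s\tau'-L\underline\lambda_s+2M$ of them. In the rest of the window they receive at most $s(L-\tau')$. ∎

**Proof of Theorem 1.** Suppose $e_k$ of the first $k$ windows are not clean. In any window the top nodes receive at most $sL$ admissions. In the first $k$ periods they upload at least $kL\overline\lambda_s-s$ blocks. Lemma 5 and $2M\le\zeta L/2$ give
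$$\sum_{n\le s}Q_n(kL+2)\ge\frac{k\zeta L}{2}-e_kL\underline\lambda_s-s.\tag{B.1}$$
A safe schedule has $e_k=0$, so its backlog grows linearly. ∎

**Proof of Theorem 3.** *(a)* Use frames of $F=\lfloor B/2\rfloor$ rounds, and serve each frame's uploads in the next frame. Since $F\ge N\sigma/\epsilon$, a frame brings at most $F$ blocks per node and at most $KF$ in total.

List these blocks node by node. Fill the $F$ rounds of the first channel, then those of the second, and so on. No node appears twice in one round, and each node's admissions form at most two runs of consecutive rounds. Only the first block of a run can be late. There are thus at most $2N$ late blocks per frame, and each queue is at most $2F\le B$.

*(b)* If $\|Q(t)\|\le B$ for all $t$, then (B.1) gives $\liminf_ke_k/k\ge\zeta/(2\underline\lambda_s)$. Every window that is not clean meets the exposure interval of a late block.

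Let $\sigma$ bound the burstiness of the sequence. If a block at node $n$ stays exposed for $m$ rounds, that node's queue reaches at least $\lambda_n(m-1)-\sigma$. Only nodes with $\lambda_n>0$ upload, so $m\le1+(B+\sigma)/\lambda_n$. Each late block therefore meets $O(B)$ windows, with a constant that depends only on the sequence. The violation rate is at least $c_0/B$. ∎

## C PROOFS OF COROLLARY 1 AND PROPOSITION 1

**Proof of Corollary 1.** After the padding zeros are removed, $\underline\lambda_s$ is the sum of the $m_s$ smallest original rates. For $\lambda\in\Lambda_\infty$, this gives
$$\overline\lambda_s+\underline\lambda_s\le\overline\lambda_s+\frac{m_s}{N-s}(K-\overline\lambda_s)\le s+\frac{m_s(K-s)}{N-s},$$
using $m_s\le N-s$ and $\overline\lambda_s\le s$. Equality holds when $s$ rates equal $1$ and the other $N-s$ equal $(K-s)/(N-s)$. This proves (3).

Since $m_s$ is nondecreasing in $s$, for $K\ge2$ we have $\rho=1$ exactly when $m_{K-1}=0$. That is the condition $D\ge N-K+1$.

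The vertices of $\Lambda_\infty$ are the 0–1 vectors with at most $K$ ones. Each has $\underline\lambda_s=0$ for all $s$ and so lies in $\Lambda_D$. Thus the convex hull of $\Lambda_D$ is $\Lambda_\infty$, and $\Lambda_D$ is nonconvex whenever the two differ.

For $s<K$ with $m_s>0$, we have $N-s>(K-s)D$ and $m_s\le s(D-1)$. Every term of the maximum in (3) is therefore below $1$, so $\rho>1/2$. For $N=KD$, the $s$-th term is $(K-s)(D-1)/(KD-s)$, which is largest at $s=1$. ∎

**Remark 1 (Independent Bernoulli uploads).** Let $K\ge2$ and $D\le N-K$. Give $K-1$ nodes rate $1-\epsilon$ and another $D+1$ nodes rate $p=1/(2D+2)$. These rates satisfy the upper constraints of $\Lambda_\infty$ strictly.

Divide time into frames of $D$ rounds. Independently for each frame after the first, with probability $p^{D+1}$, all $D+1$ quiet nodes upload just before it. A safe schedule must then admit each of them in that frame, which leaves at most $(K-1)D-1$ admissions for the busy nodes. Almost surely, the busy nodes' total service rate is at most $K-1-p^{D+1}/D$. Their backlog grows linearly once $(K-1)\epsilon<p^{D+1}/D$.

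**Proof of Proposition 1.** Put $w=D-2$ and $r=(D-1)/2$. Choose an integer $q>(\alpha_W+V)Q_{\rm ref}/\alpha_Q$. For an integer $k$, use periods of length $L=k(w+3r)+q$. Each period begins with $k$ *cycles* of $w+r$ rounds. The uploads are as follows.

- Just before each period, node 1 uploads $L-kr+1$ blocks and node 2 uploads $kw+q$ blocks.
- Just before each cycle, each of the other $2r$ nodes uploads one block. Call these nodes *small*.

*Load.* Per period, node 1 uploads $k(w+2r)+q+1$ blocks, and all other nodes together upload $k(w+2r)+q$. Hence $\lambda\in\rho_k\Lambda_\infty$, where
$$\rho_k=\frac{k(w+2r)+q+1}{k(w+3r)+q}\ \xrightarrow{k\to\infty}\ \frac{4D-6}{5D-7}<\frac45.$$
Fix $k$ with $\rho_k\le4/5$.

*Trajectory.* We show by induction that in every cycle SDPS admits nodes 1 and 2 for $w$ rounds and then empties the small nodes in $r$ rounds.

In the first $w$ rounds, each small node holds one block that is not yet critical. Its score is at most $\alpha_Q/Q_{\rm ref}+\alpha_W+V$. Nodes 1 and 2 began the period with at least $kw+q$ blocks each, so they still hold at least $q+1$. Each of them is either critical or has a strictly larger score. Both are admitted.

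From round $w+1$ of the cycle, all remaining small heads are critical. They are also older than the heads of nodes 1 and 2, which were exposed at the start of that round. The $2r$ small heads therefore occupy both channels for $r$ rounds. This completes the induction.

Node 1 thus receives at most $L-kr$ admissions per period while uploading $L-kr+1$ blocks. Its backlog grows by at least one block per period. ∎
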